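# Day-to-Day Adjustment under Boarding Priority: How Much Memory Does Equilibrium Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When transit vehicles fill up, passengers on board keep their places and the others board in order of arrival. Feng et al. (2026) refined the user equilibrium that Nguyen et al. (2001) defined for this situation, and asked whether it can result from plausible day-to-day adjustment. We answer this question for finitely many passengers who queue physically and revise their plans only after being dissatisfied. Costs are Lipschitz in the flows, every passenger has an uncapacitated outside route, and nobody plans a route that always costs more than it.

Suppose that dissatisfaction is remembered for $m$ days. On every network, for any positive tolerance and a large enough population, coordinated revisions reduce the dissatisfied share to at most $1/(m+1)$ within $m$ days. This order is optimal. We construct a network with $O(m)$ lines on which every such process, started from the all-or-nothing assignment, leaves a share $\Omega(1/m)$ dissatisfied on every day. Its flows also stay a constant fraction of total demand away from every refined equilibrium.

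If dissatisfaction instead fades geometrically, a simple uncoordinated process almost surely settles at an approximate refined equilibrium on every network, again for positive tolerance and large populations. On the constructed networks, however, every process with the corresponding fading memory needs time exponential in the population. We also show that the flows of all Nash equilibria of the queuing game approach the refined equilibria as the population grows.

## 1 Introduction

A commuter who is left on the platform today may leave home earlier tomorrow, or take another line. She may then take the place of someone further down that line, who must adjust in turn. Planners who use an equilibrium assignment model assume that such chains of reactions come to rest, and that they do so at the flows the model predicts.

Nguyen et al. (2001) introduced the user equilibrium with implicit priority (UEIP) for timetabled networks with continuance priority and first-come-first-served (FCFS) boarding. Feng et al. (2026) formulated it as a complementarity problem, studied its existence, and showed that some of its solutions are implausible. They proposed a refinement, the R-UEIP, and left two behavioral questions open. Is the equilibrium the outcome of a plausible day-to-day process? Would such a process eliminate the implausible solutions?

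### 1.1 Challenges

Most convergence proofs in traffic assignment use a potential function or a monotone cost map (e.g., Smith, 1984). The Lyapunov argument of Akamatsu et al. (2023), for a stochastic schedule-based model with smooth queuing costs, also rests on monotonicity. Hard capacities with priority offer no such structure.

For dynamic road assignment, Satsukawa et al. (2019) prove convergence of better responses on unidirectional networks. Standard dynamics for departure-time choice are known to be unstable (Guo et al., 2018; Bar-Gera et al., 2026). Harks et al. (2024) study existence and computation for a related transit equilibrium with hard capacities. We know of no convergence or impossibility theorem for day-to-day adjustment toward UEIP.

A negative answer must exclude more than one particular rule. We therefore restrict only *who* may revise a plan, namely passengers who were recently dissatisfied. This is the satisficing principle from learning in games (Foster and Young, 2006; Young, 2009). Yongacoglu et al. (2024) show that it always permits a path to Nash equilibrium when players revise mixed strategies. Passengers repeat actual itineraries, and we find that the answer is then different. The importance of recall for reaching pure equilibria was shown, in another setting, by Hart and Mas-Colell (2006).

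### 1.2 Our contributions

All results concern the model of Section 2. It has Lipschitz costs and an outside route, and it excludes plans that always cost more than that route. The positive results allow arbitrary timetables, origin–destination (OD) pairs, classes, crowding costs and departure-time choice.

Our main result determines, up to an absolute constant, what a memory of $m$ days can achieve. For positive tolerance and large populations, a dissatisfied share of at most $1/(m+1)$ is attainable on every network (Theorem 2). On a network with $O(m)$ lines, no process started from the all-or-nothing assignment gets below order $1/m$ or comes near an R-UEIP (Theorem 4). This holds even if a fully informed planner directs all revisions. Thus no fixed memory suffices for all networks.

Geometrically fading memory does suffice, again for positive tolerance and large populations. Passengers who choose at random from short personal lists of routes almost surely settle at an approximate R-UEIP (Theorem 3). The dynamics therefore selects the refined concept. The time needed can be exponential in the population, and Theorem 4 shows that no process with the same memory avoids this.

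Finally, the flows generated by every Nash equilibrium of the queuing game approach the R-UEIP set as the population grows (Theorem 1). This is a counterpart, for boarding priority, of the limit theorems of Haurie and Marcotte (1985) and Olver et al. (2023).

The positive results adapt the concentration method for large games (Kalai, 2004; Azrieli and Shmaya, 2013). They also use the familiar device of enlarging strategy sets until they are closed under best replies (Hurkens, 1995). The negative result has two ingredients: a timetable whose loading evaluates a prescribed piecewise-linear function, and a cycle of incentives that dissatisfies only a few passengers at a time. The rotating shape of this cycle is inspired by the hypnodisk game of Hofbauer and Sandholm (2011).

### 1.3 Organization

Section 2 describes the model, and Section 3 analyzes a single day. Sections 4 and 5 give the positive and negative results on adjustment. Section 6 concludes.

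## 2 A Model with Individual Passengers

### 2.1 Problem setting

**Transit network.** We use the event–activity graph of Feng et al. (2026). Riding times are positive, and each origin has a given set of start times. The dwelling, boarding and transfer arcs that enter a vehicle departure event are its *priority arcs*. They are totally ordered by $\prec$, with the dwelling arc first and the others in order of arrival at the stop.

Let $u_A$ be the capacity of the vehicle that priority arc $A$ enters. Capacity is constant along a run. For arc flows $x$, the available capacity of $A$ is

$$q_A(x)=u_A-\sum_{A'\preceq A}x_{A'} .$$

A *group* $g$ is an OD pair together with a passenger class. It has demand $d_g$ and a set $\mathcal R_g$ of routes, which are all the paths from its origin to its destination. We write $c_r(x)$ for the cost of route $r$ to the group in question. Let $D$ be the total demand and $n_e\ge1$ the number of departure events.

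**Assumption 1.** Demands and capacities are positive integers. Route costs are positive and $L$-Lipschitz in the maximum norm, for arc flows between $0$ and $D$.

**Assumption 2.** Each group has an *outside route*, such as walking or a taxi, with constant cost and no priority arcs.

A route is *admissible* if, for some arc flows, it costs no more than the group's outside route. Both assumptions hold throughout.

**Passengers and loading.** At population scale $N$, group $g$ consists of $Nd_g$ passengers of mass $1/N$, and a vehicle of capacity $u$ has $Nu$ places. An arbitrary fixed ranking of the passengers breaks ties within an arc.

On each day, passenger $i$ has a *plan* $p_i$, which is an admissible route. Departure events are processed in a fixed chronological order. The passengers who present themselves at an event are admitted by arc priority, and then by rank, until the vehicle is full.

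A passenger who is never refused follows her plan. After a refusal she keeps to the planned lines and stops, trying the remaining runs in chronological order. If no run is left, she leaves the system. Her trip then counts as the outside route if she has not boarded any vehicle, and otherwise she is *stranded*.

A plan profile $p$ thus determines every trip, the arc flows $x(p)$, and the route flows $f(p)$ of the passengers who are not stranded.

### 2.2 User equilibrium with implicit priority

**Definition 1 (Feng et al., 2026).** A nonnegative route flow that meets all demands and capacities is an *R-UEIP* if no used route $r$ has a cheaper alternative $r'$ with $q_A>0$ on all priority arcs of $r'$ that are not on $r$.

The weaker UEIP condition excludes only alternatives with $q_A>0$ on all their priority arcs. We next state the refined condition for one passenger, with a tolerance $\varepsilon\ge0$.

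**Definition 2 (Dissatisfaction).** Suppose that a passenger's trip is the route $r$. A route $r'$ of her group is an *$\varepsilon$-improvement* if $c_{r'}(x)<c_r(x)-\varepsilon$ and $q_A(x)>\varepsilon$ on all priority arcs of $r'$ that are not on $r$. A passenger is *$\varepsilon$-dissatisfied* if she is stranded or has an $\varepsilon$-improvement.

A cheapest $\varepsilon$-improvement is always admissible, since otherwise the outside route would be a cheaper one.

**Proposition 1.** *For every network and $\eta>0$ there is $\varepsilon>0$ with the following property. For any $N$ and $p$, if the $\varepsilon$-dissatisfied passengers have mass at most $\varepsilon$, then $f(p)$ is within distance $\eta$ of an R-UEIP.*

*Proof.* Otherwise, take counterexamples with $\varepsilon\to0$ whose route flows converge to some $f$. The stranded mass tends to zero. Hence $f$ meets all demands and capacities, and the arc flows converge to those of $f$.

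Suppose that a route $r$ with $f_r>0$ violates Definition 1. The strict inequalities involved persist along the sequence, so eventually all passengers on $r$ are $\varepsilon$-dissatisfied. Their mass tends to $f_r>0$, which is impossible. Thus $f$ is an R-UEIP, contradicting the choice of the sequence. ∎

### 2.3 Day-to-day adjustment

Fix a tolerance $\varepsilon$ and an integer $m\ge1$. After each day, a passenger is either *settled* or *unsettled*. Everyone is settled before day 0. A passenger who is $\varepsilon$-dissatisfied on a day is unsettled after it, and nothing else unsettles her. We consider two ways of settling again.

- **Fixed memory $m$.** She settles after $m$ consecutive days without dissatisfaction.
- **Fading memory $m$.** After each day without dissatisfaction she settles with probability $1/m$, independently of the other passengers and of the past.

**Definition 3 (Adjustment process).** An *adjustment process* is any rule under which settled passengers repeat their plans on the next day. Unsettled passengers may take any admissible plans. Their choices may be random or coordinated, and may depend on the whole network and the whole past.

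Already for $m=1$, this includes every better-response, best-response or plan-swapping rule in which only dissatisfied passengers move, whatever its step size.

## 3 Analysis of a Single Day

### 3.1 The influence of one passenger

For a passenger $i$ and a priority arc $A$, let $z_{i,A}(p)$ be the mass of other passengers who would be ahead of her on $A$. These are the passengers who present themselves through an arc $A'\prec A$, or through $A$ with a better rank. We use two facts:

$$\text{if } i \text{ presents herself through } A,\text{ she is admitted exactly when } z_{i,A}<u_A; \tag{1}$$

$$q_A(x)>0\ \text{ implies }\ z_{i,A}\le u_A-q_A(x). \tag{2}$$

Fact (2) holds because, when $q_A>0$, nobody on an arc $A'\preceq A$ has been refused.

**Proposition 2.** *Let $\Gamma=2^{n_e}$. Changing one plan changes each $x_A$ and each $z_{i,A}$ by at most $\Gamma/N$.*

*Proof.* Run the two loadings together. Call a passenger affected if her plan, or her record of admissions and refusals so far, differs between them. Initially one passenger is affected.

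Suppose that $s$ passengers are affected before an event of capacity $u$. The unaffected passengers who present themselves there are the same in both loadings and stand in the same order. Let their number be $s_0$. In each loading, those admitted form an initial segment of this order, of length between $\min\{s_0,Nu-s\}$ and $\min\{s_0,Nu\}$. So at most $s$ more passengers become affected.

At most $\Gamma$ passengers are affected at the end. All others contribute equally to $x$ and $z$ in both loadings. ∎

### 3.2 Equilibrium among some of the passengers

We use the following result of Azrieli and Shmaya (2013, Theorem 2.5 of the arXiv version). Consider a game with $n$ players and at most $s$ strategies each. Suppose that a change of strategy by one opponent changes a player's payoff by at most $\eta/\sqrt{8n\log(2sn)}$. Then there is a pure profile at which no player can gain more than $\eta$ by deviating.

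Actual travel costs do not satisfy this hypothesis, because one passenger can take another's place. We therefore add an individual version of the anxiety cost of Feng et al. (2026).

**Proposition 3.** *For every network and $\varepsilon>0$ there is $N_0$ such that the following holds for $N\ge N_0$. Let $U$ be any set of passengers, and fix the plans of all others. Give each $i\in U$ a list $S_i$ of admissible routes that contains her outside route. Then there are plans $p_i\in S_i$, $i\in U$, under which no member of $U$ is refused and none has an $\varepsilon$-improvement in her list.*

*Proof.* Let $\bar c$ be the largest outside cost, and put $M=\bar c+2\varepsilon$. With $(t)_+=\max\{t,0\}$, define

$$v_{i,A}(p)=M\Big(1+\frac{z_{i,A}(p)-u_A}{\varepsilon}\Big)_+,\qquad \hat c_i(r;p)=c_r(x(p))+\sum_{A\in r}v_{i,A}(p),$$

where the sum is over priority arcs. By Proposition 2, changing one plan changes $\hat c_i(r;p)$ by at most $\lambda=\Gamma(L+n_eM/\varepsilon)/N$.

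Consider the game in which each $i\in U$ chooses $p_i\in S_i$ and pays $\hat c_i(p_i;p)$. It has at most $ND$ players, each with at most $\max_g|\mathcal R_g|$ strategies. Since $\lambda=O(1/N)$, for large $N$ the quoted theorem applies with $\eta=\varepsilon/2$, and also $\lambda\le\varepsilon/2$. The resulting profile satisfies

$$\hat c_i(p_i;p)\le \hat c_i\big(r;(r,p_{-i})\big)+\varepsilon/2\le\hat c_i(r;p)+\varepsilon\qquad(i\in U,\ r\in S_i). \tag{3}$$

Taking $r$ to be the outside route gives $\hat c_i(p_i;p)<M$. Hence $z_{i,A}<u_A$ on every priority arc of $p_i$. By (1), $i$ is never refused.

Suppose that $r\in S_i$ is an $\varepsilon$-improvement. By (2), $v_{i,A}=0$ on the arcs of $r$ that are not on $p_i$. Therefore $\hat c_i(r;p)-\hat c_i(p_i;p)\le c_r-c_{p_i}<-\varepsilon$, contradicting (3). ∎

### 3.3 Nash equilibria of the queuing game

In the *queuing game*, each passenger chooses a plan and pays the cost of her actual trip. A stranded passenger pays her outside cost plus one. The game is finite, so it has a mixed Nash equilibrium.

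**Theorem 1.** *For every network there is a constant $C_0$ such that the following holds for all large $N$, with $\varepsilon_N=C_0\sqrt{\ln N/N}$. In every mixed Nash equilibrium of the queuing game, with probability at least $1-N^{-2}$, the $\varepsilon_N$-dissatisfied passengers have mass at most $\varepsilon_N$. Consequently, the distance from the realized route flow to the R-UEIP set tends to zero in probability.*

*Proof.* Put $\delta=\Gamma\sqrt{2D\ln N/N}$ and $\varepsilon_N=(7n_e+6L)\delta$.

**Concentration.** The $ND$ plans are independent. By Proposition 2 and the bounded differences inequality (McDiarmid, 1989), each $x_A$ and each $z_{i,A}$ deviates from its mean by more than $\delta$ with probability at most

$$2\exp\big(-2\delta^2N/(D\Gamma^2)\big)=2N^{-4}.$$

Call a profile typical if none of these $O(N)$ deviations occurs. For large $N$, this has probability at least $1-N^{-2}$, and $\Gamma/N\le\delta\le1$.

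**Marginal passengers.** Fix a typical profile $p$ in the support of the equilibrium. Call $i$ marginal if she presents herself through some arc with $|z_{i,A}(p)-u_A|\le3\delta$. The passengers at one event have distinct values of $z$, all multiples of $1/N$. So marginal passengers have mass at most $n_e(6\delta+1/N)\le\varepsilon_N$.

**Other passengers.** Suppose that $i$ is $\varepsilon_N$-dissatisfied and not marginal. Let $r$ be a cheapest $\varepsilon_N$-improvement, or her outside route if she is stranded.

Let $p'$ be any typical profile. Whatever $i$ plans against $p'_{-i}$, all $x_A$ and $z_{i,A}$ are within $3\delta$ of their values at $p$. With plan $p_i$, she therefore meets the same admissions and refusals as at $p$.

With plan $r$, she is never refused. Indeed, $z_{i,A}(p)<u_A-3\delta$ on the arcs shared with her trip, because she was admitted there and is not marginal. The same inequality holds on the other priority arcs of $r$ by (2).

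Switching to $r$ thus saves at least $\min\{1,\varepsilon_N-6L\delta\}\ge\delta$ against every typical profile. Costs are bounded, so atypical profiles change the expected saving by only $O(N^{-2})$. For large $N$ the switch is profitable, although $p_i$ is in the support. This is a contradiction.

The last assertion follows from Proposition 1. ∎

## 4 What Adjustment Can Achieve

In this section the network and the initial plans are arbitrary. The tolerance $\varepsilon$ is positive, and $N_0$ is given by Proposition 3.

### 4.1 Fixed memory

**Theorem 2.** *Let $\varepsilon>0$ and $N\ge N_0$, and let passengers have fixed memory $m$.*

*(a) There is a coordinated adjustment process under which, from day $m$ on, at most a share $1/(m+1)$ of the passengers is $\varepsilon$-dissatisfied.*

*(b) Suppose that unsettled passengers choose independently, giving every admissible route probability at least some $\gamma>0$. Then almost surely the bound in (a) holds on infinitely many days.*

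*Proof.* Fix a day $t$, and let $B_j$ be the set of passengers dissatisfied on day $t+j$. We choose the plans for $j=1,\dots,m$ in turn.

All members of $U_j=B_0\cup\dots\cup B_{j-1}$ are unsettled after day $t+j-1$. Let everyone else repeat her plan. Give $U_j$ the plans of Proposition 3, with all admissible routes in the lists. No member of $U_j$ is then stranded or has an $\varepsilon$-improvement, so $B_j\cap U_j=\emptyset$.

The sets $B_0,\dots,B_m$ are therefore disjoint, and one of them contains at most a share $1/(m+1)$ of the passengers.

For (a), take $t=0$ and repeat the plans of the first such day forever. The loading is deterministic, so its outcome repeats too. For (b), the $m$ prescribed days have conditional probability at least $\gamma^{NDm}$ after any history. They therefore occur infinitely often, almost surely. ∎

### 4.2 Fading memory

The next process needs neither coordination nor a search through all routes.

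**Definition 4 (Shortlist process).** On becoming unsettled, a passenger starts a list containing her current plan and her outside route. On that day and on each later day on which she has an $\varepsilon$-improvement, she adds a cheapest one. While unsettled, she draws her next plan from the list, independently of the others, giving each entry probability at least some $\gamma>0$. She discards the list when she settles.

For example, she may apply a logit rule to the costs she remembers.

**Theorem 3.** *Let $\varepsilon>0$ and $N\ge N_0$, and let passengers have fading memory $m\ge2$. Almost surely, the shortlist process reaches a day from which no plan changes and nobody is $\varepsilon$-dissatisfied.*

*Proof.* From any state, consider the following continuation. The unsettled passengers draw the plans given by Proposition 3 for their current lists. If nobody is dissatisfied on that day, everyone settles, and the day repeats forever. Otherwise nobody settles, and the step is repeated. Each step has probability at least $(\gamma/m)^{ND}$, because $1-1/m\ge1/m$.

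If a step does not end the process, the total length of the lists increases. Indeed, a dissatisfied passenger who was settled starts a list. One who was unsettled has not been refused, so she has an $\varepsilon$-improvement. By Proposition 3, the route she adds is new.

The total length is at most $ND\max_g|\mathcal R_g|$. Hence, after any history, the process ends within a fixed number of days with probability bounded away from zero. It therefore ends almost surely. ∎

By Proposition 1, the final flow is arbitrarily close to an R-UEIP when $\varepsilon$ is small enough.

### 4.3 Illustrative example

Section 3.3 of Feng et al. (2026) has seven units of demand, a feeder of capacity ten, and a connecting run of capacity five. We add an expensive outside route.

In two of its equilibria, UEIP–I and UEIP–II, the passengers who make the connection leave home needlessly early. Leaving at 8:00 saves them 20 and 10, respectively. It uses one new priority arc, whose available capacity is 3. These passengers are therefore dissatisfied for every $\varepsilon<3$.

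The only R-UEIP is UEIP–III, in which everyone leaves at 8:00. By Theorems 1 and 3, both Nash play and the shortlist process select it in the limit.

## 5 What Adjustment Cannot Achieve

We now show that the order $1/m$ in Theorem 2 is optimal, and that the convergence in Theorem 3 cannot be made fast.

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. For every $m\ge1$ there is a network with at most $Cm$ lines, one run per line, one start time, flow-independent costs and total demand $D\le Cm$, such that the statements below hold.*

*Take any $N\ge1$, any ranking and any $\varepsilon\in[0,1/2)$. Take any adjustment process in which everyone plans her cheapest route on day 0. Call a day far if*

- *at least a share $c/m$ of the passengers is $\varepsilon$-dissatisfied, and*
- *the route flow is at $\ell_1$-distance at least $cD$ from every R-UEIP.*

*(a) With fixed memory $m$, every day is far.*

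*(b) With fading memory $m$, days $0,\dots,T$ are all far with probability at least $1-Te^{-N}$, for every $T$.*

Thus, for $0<\varepsilon<1/2$ and large populations, the smallest dissatisfied share that fixed memory $m$ can guarantee on all networks lies between $c/m$ and $1/(m+1)$. Under fading memory, summing (b) over $T$ shows that the expected time to the first day that is not far is at least $e^N/2$.

### 5.1 Timetables that compute

Suppose that a vehicle of capacity $u$ arrives carrying a flow $\varphi$, and a mass $d$ is waiting. Then $\min\{d,u-\varphi\}$ boards. These passengers can in turn occupy places on later vehicles. Continuance priority therefore performs subtraction and takes minima within a single day.

A *program* has inputs $y_1,\dots,y_J\in[0,1]$ and a sequence of steps. Each step defines a quantity

$$h=\ell\qquad\text{or}\qquad h=\min\{0,\ell\}.$$

Here $\ell$ is an integer constant plus a signed sum of inputs and earlier quantities, with repetitions allowed. Minima and maxima take a constant number of steps, since $\min\{h,h'\}=h'+\min\{0,h-h'\}$.

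Each quantity comes with integer bounds $h^-<h^+$ that are valid for all inputs, with $h^+=0$ for steps of the second kind. Its *size* is $\max\{|h^-|,|h^+|\}$, and inputs have size one. The weight of a step is the size of $h$, plus the sizes of its terms, plus the absolute value of its constant. The *weight* $W$ of the program is $J$ plus the weights of its steps.

**Proposition 4.** *Let a program of weight $W$ compute quantities $\rho_1(y),\dots,\rho_J(y)$ with bounds $0$ and $2$. There is a network with $O(W)$ lines and total demand $O(W)$, one run per line, one start time and flow-independent costs. It has $J$ chooser groups of demand one, together with background groups, and it satisfies the following.*

*(a) Each group has exactly two admissible routes: a transit route, and an outside route that costs one more.*

*(b) Let $0\le\varepsilon<1$. Suppose that all background passengers, and a mass $y_j$ of each chooser group $j$, plan the transit route. Then:*

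- *no background passenger is $\varepsilon$-dissatisfied;*
- *among the choosers of group $j$ who plan transit, a mass $(y_j-\rho_j(y))_+$ is stranded, and the others are not $\varepsilon$-dissatisfied;*
- *the choosers of group $j$ who plan the outside route are $\varepsilon$-dissatisfied exactly when $\rho_j(y)-y_j>\varepsilon$.*

*(c) Every R-UEIP uses only admissible routes, and its chooser transit flows satisfy $y_j=\min\{1,\rho_j(y)\}$.*

*Proof.* See Appendix A. ∎

### 5.2 A cycle that dissatisfies few passengers

Put $a=16m$ and $n=2a+4$. We use two blocks $b=1,2$, each with $n$ chooser groups $(b,j)$. Choosers who plan transit are *riders*, and the other choosers are *walkers*. Define

$$X_b=\sum_{j=1}^n y_{b,j}-\frac n2,\qquad (Z_0,Z_1,Z_2,Z_3)=(X_1,X_2,-X_1,-X_2),$$

with the indices of $Z$ taken modulo 4. Let *side* $k=0,1,2,3$ be, in this order, the riders of block 1, the riders of block 2, the walkers of block 1 and the walkers of block 2. Then side $k$ has mass $n/2+Z_k$.

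Write $[t]_s$ for the point of $[-s,s]$ nearest to $t$, and set

$$H_k=[2Z_k]_a-Z_{k+1},\qquad G_1=[H_0]_1=-[H_2]_1,\qquad G_2=[H_1]_1=-[H_3]_1 .$$

When $H_k>0$, incentives will favor side $k$. The first term of $H_k$ makes a majority reinforce itself. The second lets a larger majority in the other block overturn it.

We pass this incentive to only a few groups at a time. Put $\alpha_{b,1}=\beta_{b,1}=1$, and define

$$\alpha_{b,j+1}=\big(\alpha_{b,j}-(1-y_{b,j})\big)_+,\qquad \beta_{b,j+1}=(\beta_{b,j}-y_{b,j})_+,$$

$$\rho_{b,j}=\Big(y_{b,j}+\min\big\{\alpha_{b,j},\max\{-\beta_{b,j},G_b\}\big\}\Big)_+\in[0,2]. \tag{4}$$

Computing $G_1$ and $G_2$ takes $O(1)$ steps of weight $O(n)$. Everything else takes $O(n)$ steps of weight $O(1)$. Proposition 4 therefore gives a network with $O(m)$ lines and total demand $O(m)$.

**Proposition 5.** *In this network, let $0\le\varepsilon<1/2$ and let all background passengers plan transit. Then:*

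*(a) if $H_k>0$, nobody on side $k$ is dissatisfied;*

*(b) the dissatisfied passengers have mass at most $4$;*

*(c) if $\|X\|_\infty\ge1$, they have mass at least $1/2$.*

*Moreover, every R-UEIP has $\|X\|_\infty<1$.*

*Proof.* We omit the block index where possible. The recursions give

$$\alpha_j=\Big(1-\sum_{l<j}(1-y_l)\Big)_+,\qquad \sum_{j=1}^n\min\{y_j,\beta_j\}=\min\Big\{1,\sum_{j=1}^n y_j\Big\}. \tag{5}$$

**Parts (a) and (b).** If $G_b\ge0$, then $0\le\rho_j-y_j\le\alpha_j$. No rider is dissatisfied, and dissatisfied walkers belong to groups with $\alpha_j>0$. By (5), these groups contain a mass of at most 2 walkers.

If $G_b\le0$, then $0\le y_j-\rho_j\le\min\{y_j,\beta_j\}$. No walker is dissatisfied, and by (5) the stranded mass is at most 1. These two cases prove (a), and adding the two blocks proves (b).

**Part (c).** We first find an index $k$ with

$$H_k\ge1\qquad\text{and}\qquad Z_k\le a+1. \tag{6}$$

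Choose $k$ with $Z_{k-1}\ge0$ and $Z_k\ge0$. One of these two numbers is at least 1, so $H_k=[2Z_k]_a+Z_{k-1}\ge1$. If $Z_k\le a+1$, we are done. Otherwise $H_{k+1}\ge-a+Z_k>1$ and $Z_{k+1}=-Z_{k-1}\le0$, so the index $k+1$ satisfies (6).

Since $n/2=a+2$, condition (6) implies that the other side of the same block has mass at least 1. There are two cases.

- If side $k$ consists of riders, then $G_b=1$ and $\rho_j-y_j=\alpha_j$. By (5), a mass of at least $1/2$ of walkers belongs to groups with $\alpha_j\ge1/2$. They are dissatisfied.
- If side $k$ consists of walkers, then $G_b=-1$ and $y_j-\rho_j=\min\{y_j,\beta_j\}$. By (5), a mass 1 is stranded.

**Equilibria.** These calculations hold for every $y\in[0,1]^{2n}$ with $\|X\|_\infty\ge1$. In the first case some group has $y_j<\min\{1,\rho_j\}$, and in the second some group has $y_j>\rho_j$. Proposition 4(c) excludes both at an R-UEIP. ∎

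### 5.3 Proof of Theorem 4

On day 0 everyone plans transit. By Proposition 4(b) and induction on the days, background passengers are never dissatisfied and never change plans. So Proposition 5 applies on every day.

**Step 1: few passengers are unsettled.** We claim that

$$\text{after each day, the unsettled mass is at most } 8m=a/2. \tag{7}$$

With fixed memory, Proposition 5(b) bounds this mass by $4m$.

With fading memory, (7) holds after day 0. Suppose that it holds after day $t-1$. Toss a settling coin for each unsettled passenger, ignoring the result if she is dissatisfied on day $t$. Add dummy coins to reach $8mN$ in total.

The number $Y$ of successes is binomial with mean $8N$. After day $t$, at most $8mN-Y+4N$ passengers are unsettled. The Chernoff bound gives $\Pr(Y<4N)\le e^{-N}$. Hence (7) holds through day $T$ with probability at least $1-Te^{-N}$.

It remains to show that every day is far for as long as (7) holds.

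**Step 2: some side always has a large majority.** Say that a *phase of type $k$* begins on day $s$ if $Z_k(s)\ge a>Z_{k+1}(s)$. A phase of type 1 begins on day 0, when $X_1=X_2=a+2$.

Given such a phase, let $s'$ be the first later day with $Z_{k+1}\ge a$, or infinity if there is none. We show by induction that

$$Z_k(t)\ge a/2\qquad(s\le t\le s'). \tag{8}$$

This holds for $t=s$. Suppose that it holds on days $s,\dots,t-1$, where $t\le s'$. On each of these days $[2Z_k]_a=a>Z_{k+1}$, so $H_k>0$. By Proposition 5(a), nobody on side $k$ is dissatisfied on those days.

Consider a passenger who was on side $k$ on day $s$ and was settled after that day. She has remained settled and is still on side $k$ on day $t$. By (7), this describes all of side $k$ on day $s$ except a mass of at most $a/2$. Hence $Z_k(t)\ge Z_k(s)-a/2\ge a/2$, which proves (8).

If $s'$ is finite, then $Z_{k+1}(s')\ge a$ and $Z_{k+2}(s')=-Z_k(s')<0$. So a phase of type $k+1$ begins on day $s'$. It follows that $\|X(t)\|_\infty\ge 8m$ on every day.

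**Step 3: every day is far.** By Proposition 5(c), a mass of at least $1/2$ is dissatisfied each day. Since $D=O(m)$, this is a share $\Omega(1/m)$.

The flow of block $b$ on its outside routes is $n/2-X_b$, both on a given day and in an R-UEIP. By Step 2 and the last part of Proposition 5, these two values differ by at least $8m-1$ for one of the blocks. This is a constant fraction of $D$. ∎

## 6 Conclusion

For passengers who revise their plans only after being dissatisfied, the priority equilibrium has a behavioral foundation. With positive tolerance and a large population, the shortlist process with fading memory reaches an approximate equilibrium on every network of our model. Both this process and Nash play select the refinement of Feng et al. (2026).

The foundation has limits. With a fixed memory of $m$ days, the worst-case dissatisfied share is of order $1/m$, and the flows may remain far from equilibrium forever. With fading memory, the same networks delay convergence for exponentially many days. Better information or coordination does not remove either obstacle.

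Several questions remain. The networks of Theorem 4 are engineered, and they use the exact equality $\rho_{b,j}=y_{b,j}$ for most groups. We do not know how common such cycles are in real timetables. The constants $N_0$ and $C_0$ depend on $2^{n_e}$, so the positive results are asymptotic. We also give no efficient way to compute the coordinated revisions of Theorem 2. Finally, Theorem 4 does not cover passengers who experiment even after a long period of satisfaction.

## Appendix A. Proof of Proposition 4

**Gates and connectors.** A *gate* is a line with one run and three stops that no other gate serves. Its *through groups* board at the first stop, and one further group boards at the middle stop. All of them ride to the last stop. Except at the final gates defined below, the group boarding at the middle stop is a new background group that starts there. We call it the gate's own group.

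The capacity of every gate will be at least the total demand of its through groups, so these groups are never refused. The *room* of a gate is its capacity minus its through flow.

A group moves from the last stop of one gate to its next gate on a *connector*. This is a two-stop line with one run, capacity $D+1$ and fare 2. Gates charge no fare. Each group has its own origin and destination, linked only to the stops where its itinerary begins and ends.

We give each quantity $h$ a *main gate*. For some integer $\kappa_h$, its own group has demand $h^++\kappa_h$, and a mass $h+\kappa_h$ of it boards.

**Inputs.** Treat $h=-y_j$ as a quantity with bounds $-1$ and $0$, and rewrite the program accordingly. Its main gate has capacity 2, and chooser group $j$ starts at its first stop as the only through group. With $\kappa_h=2$, the own group boards a mass $2-y_j$, as required.

**Copies.** For each use of a quantity $h$, add a gate of capacity $h^++\kappa_h$ whose own group has demand $h^+-h^-$. The own group of the main gate of $h$ rides through these gates one after another. At each of them, a mass $h^+-h$ therefore boards.

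If the opposite sign is needed, the new group rides through one more gate, whose capacity and own demand both equal $h^+-h^-$. There a mass $h-h^-$ boards. The group carrying the required copy then rides through the gate where $h$ is used.

**Steps.** Consider a step with expression $\ell$. The through groups of its main gate carry $(h')^+-h'$ for each term $+h'$, and $h'-(h')^-$ for each term $-h'$. The through flow is then $\theta-\ell$ for an integer $\theta$.

Give the gate capacity $\theta+\kappa_h$. Here $\kappa_h$ is the least nonnegative integer for which this capacity exceeds the through demand and $h^++\kappa_h\ge1$. The room is $\ell+\kappa_h$. For both kinds of step, the own group boards

$$\min\{h^++\kappa_h,\ \ell+\kappa_h\}=h+\kappa_h .$$

**Outputs.** For each $j$, add a *final gate* of capacity 2. Its only through group is a copy carrying $2-\rho_j$, so its room is $\rho_j$. Chooser group $j$ takes one connector from its input gate to the middle stop of this gate.

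**Schedule and size.** Run the gates one after another in program order, leaving time for the connectors. Each main gate is followed by its first copy gates and then by its second copy gates. The final gates run last, and everyone starts before the first gate.

Each $\kappa_h$ is at most a constant times the weight of its step. Each use of $h$ adds $O(1)$ lines and a demand of at most four times the size of $h$. So the number of lines and the total demand are $O(W)$.

**Part (a).** Let a transit route cost its elapsed time plus its fares. All transit routes of a group begin on the same gate and end on the same gate, so they differ in cost only through the number of connectors.

The own group of a main gate has just one transit route, because each of its copy gates is entered by only one connector. Every other itinerary uses a single connector, and no second connector joins the same two gates. Any alternative therefore costs at least 2 more. Setting the outside cost one above that of the intended itinerary proves (a).

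**Part (b).** By induction over the gates, the masses that board are those computed above. A background passenger who boards completes her cheapest route. One who is refused takes the outside route, and the boarding arc of her only cheaper route has available capacity zero. Neither is dissatisfied.

Choosers who plan transit can be refused only at their final gate. A mass $(y_j-\rho_j)_+$ is stranded there, and the others complete their cheapest route. The transfer arc into the final gate has available capacity $(\rho_j-y_j)_+$. Every other priority arc of the route has available capacity at least 1, and the route saves exactly 1. This gives the stated condition for choosers on the outside route.

**Part (c).** An R-UEIP uses no inadmissible route, because the outside route is cheaper and always available. The transit flow of a background group is at most the minimum of its demand and the room of its own gate.

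Suppose that it is smaller. Then part of the group uses the outside route, and its boarding arc has positive available capacity. At each later gate on its itinerary, the through flow is below the through demand and hence below capacity. Connectors are never full. So the cheaper transit route is available, a contradiction.

By induction over the gates, background flows are as in (b), and the room of final gate $j$ is $\rho_j(y)$. Feasibility gives $y_j\le\min\{1,\rho_j(y)\}$. If this inequality were strict, some choosers would use the outside route while their transit route was available. Hence equality holds. ∎
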